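\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\renewcommand{\proofname}{\normalfont PROOF}
\renewcommand{\qedsymbol}{QED}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\diag}{\operatorname{diag}}

\title{Minimax Rates and Confidence Intervals for the\\ Treatment Effect CDF under Bounded Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CDF, $F$, of the conditional average treatment effect gives the share of a population whose expected benefit is at most $t$. Levy and van der Laan (2018) estimated a kernel smoothed version of $F$ under a supremum norm condition that their learner, the highly adaptive lasso, does not guarantee. They left inference for $F$ itself open. We solve the problem in the model behind that learner. The outcome regressions have bounded sectional variation, the covariates have an arbitrary distribution in any fixed dimension, and the treatment mechanism is unknown and restricted only by positivity. If $F$ has smoothness $\beta$ at $t$, the minimax rate for $F(t)$ is $n^{-\beta/(2\beta+1)}$ when $\beta>2$, and is $n^{-\beta/(\beta+3)}$, up to logarithms, when $\beta\le2$. The elbow comes from a critical bandwidth, $n^{-1/5}$. Above it, a second order estimator of the smoothed CDF is asymptotically normal, which yields Wald intervals for $F(t)$ whenever $\beta>2$. Below it, no estimator has the precision suggested by the efficient influence curve, even in a randomized trial with one covariate. We also give a bandwidth selector that attains these rates up to logarithms without knowing $\beta$, and a simultaneous confidence band that needs no smoothness of $F$.
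\end{abstract}

\section{Background and Motivation}

A treatment that helps on average may still be expected to harm many of the people who receive it. The blip, $b(W)$, is the average effect among subjects with covariates $W$, and its CDF, $F$, measures how many: $F(0)$ is the share who are not expected to benefit. This parameter is not pathwise differentiable. Levy and van der Laan (2018) therefore smoothed it with a kernel of bandwidth $\delta$, derived the efficient influence curve, and built a targeted maximum likelihood estimator. Its bias and variance resemble those of a density estimator. This suggests the rate $n^{-\beta/(2\beta+1)}$ for a CDF of smoothness $\beta\geq1$, however many covariates there are.

The obstacle is the remainder term, which they bound using $\delta^{-1}\|\hat b-b\|_\infty^2$. The highly adaptive lasso, or HAL (van der Laan, 2017), assumes only bounded sectional variation, and converges at the rate $n^{-1/3}$ up to logarithms in any dimension (Bibaut and van der Laan, 2019; Fang et al., 2021). As Levy and van der Laan point out, however, its guarantee is in $L^2$. In fact no learner is uniformly consistent in supremum norm over this class, since a narrow spike has bounded variation and can fall between the observations. So it was not known how well $F$ can be estimated in the HAL model, how small the bandwidth may be, or when one can form intervals of nearly optimal length for $F$ itself.

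Other work rests on different assumptions. Chernozhukov et al.\ (2018) start from a limit law for the estimated effect function. Chen and Gao (2026) find minimax rates for integrals over upper contour sets, for a H\"older smooth regression whose level set is a regular submanifold. Neither setting covers a blip that jumps at unknown places. Munch and Gerds (2026) obtain an $n^{-1/3}$ limit law for a Grenander-type estimator under a high level condition. They report that they can verify it when the blip is learned at an $L^2$ rate faster than $n^{-1/3}$. Bibaut and van der Laan (2017) select smoothing levels for general nonregular parameters, given control of the remainder. In the HAL model, the available argument is to bound the remainder by $\delta^{-2}\|\hat b-b\|_2^2$ and to assume a rate for the treatment mechanism. That argument reaches the density estimation exponent only for $\beta\ge4$.

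We determine the minimax exponent for every $\beta>0$. Ignoring logarithms, the comparison is as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $\beta=1$ & $\beta=2$ & $\beta=3$ & remainder negligible if\\ \hline
density estimation analogy & $n^{-1/3}$ & $n^{-2/5}$ & $n^{-3/7}$ & \\
first order bound with the HAL rate & $n^{-2/9}$ & $n^{-1/3}$ & $n^{-2/5}$ & $\delta\gg n^{-1/9}$\\
minimax rate (this paper) & $n^{-1/4}$ & $n^{-2/5}$ & $n^{-3/7}$ & $\delta\gg n^{-1/5}$\\ \hline
\end{tabular}
\end{center}
The analogy is thus correct from $\beta=2$ upward and fails for every estimator below that. The rates are the same whether the treatment mechanism is known or is an arbitrary unknown function satisfying positivity.

The construction draws on several established ideas. Second order corrections come from Bickel and Ritov (1988) and Robins et al.\ (2008). Cai and Low (2005) showed that quadratic functionals on sparse classes call for nonquadratic estimators. Fitting a regression by testing its residuals goes back to Nemirovski (2000) and Cand\`es and Tao (2007). Our weights extend the balancing approach of Zubizarreta (2015), Athey et al.\ (2018) and Hirshberg and Wager (2021) to a quadratic term. The lower bound uses priors with matching moments, as in Lepski et al.\ (1999) and Cai and Low (2011).

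\section{Data}

We observe $n$ independent copies of $O=(W,A,Y)\sim P$, with covariates $W\in[0,1]^d$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. Write $\bar Q(a,w)=\E[Y\mid A=a,W=w]$ for the outcome regression and $g(a\mid w)=P(A=a\mid W=w)$ for the treatment mechanism.

A right continuous function $f$ has sectional variation norm $\|f\|_v\le M$ exactly when
\begin{equation}\label{rep}
f(w)=\int \I(u\le w)\,d\mu(u)
\end{equation}
for a signed measure $\mu$ on $[0,1]^d$ of total variation at most $M$ (Aistleitner and Dick, 2015). The inequality $u\le w$ is coordinatewise, and the reader may take \eqref{rep} as the definition. For known constants $M\ge2$ and $0<\kappa\le1/2$, our model is
\[
\cM=\{P:\ \|\bar Q(a,\cdot)\|_v\le M\text{ and }g(a\mid\cdot)\ge\kappa\text{ for }a=0,1\}.
\]
Nothing else is assumed about $g$ or about the distribution of $W$.

\medskip
\noindent\textbf{NOTE}: Throughout, $n$ is large and $\ell=\log n$. Positive constants $c,C$ may depend on $d,M,\kappa$ and on the fixed quantities $t,\beta,H,k,c_0$ introduced below. The symbol $\Lambda$ stands for $C\ell^{p}$, where $p$ depends only on $d$. All of these may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$, uniformly over the model. Polynomially many such events may be intersected.

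\section{Parameter of Interest and Identification}

Let $b(w)=\bar Q(1,w)-\bar Q(0,w)$. If the potential outcomes satisfy $Y=Y_A$ and $Y_a\perp A\mid W$, then $b(W)=\E[Y_1-Y_0\mid W]$. For $t\in(-1,1)$, the parameter of interest is
\[
F(t)=P(b(W)\le t).
\]
For $\beta>0$, let $\cM_\beta$ consist of those $P\in\cM$ for which there is a polynomial $p$ of degree less than $\beta$ such that, for all $x$,
\begin{equation}\label{smooth}
|F(x)-p(x)|\le H|x-t|^\beta,\qquad |F(x)-F(t)|\le H|x-t|^{\min(\beta,1)}.
\end{equation}
This holds for some $H$ whenever $F$ is H\"older of order $\beta$ near $t$. It does not require $b$ to be continuous. Define
\[
r_n=\begin{cases}n^{-\beta/(\beta+3)},&0<\beta\le2,\\ n^{-\beta/(2\beta+1)},&\beta>2.\end{cases}
\]

\begin{thm}\label{main}
Let $d\ge1$ and $\beta>0$, and let $H$ exceed a constant $H_0(\beta,t)$. The minimax risk $\mathcal R_n=\inf_{\hat F}\sup_{P\in\cM_\beta}\E|\hat F-F(t)|$ satisfies
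\[
c\,r_n\le\mathcal R_n\le C\,r_n\quad\text{if }\beta>2,\qquad\qquad
c\,\ell^{-4}r_n\le\mathcal R_n\le\Lambda\, r_n\quad\text{if }\beta\le2.
\]
The upper bounds hold for every $H$. The lower bounds hold even when $W$ is uniform, $g=1/2$, $Y$ is binary and $\bar Q$ depends on a single covariate.
\end{thm}

The upper bounds are proved in Section \ref{sec:vanish} and the lower bounds in Section \ref{sec:lower}.

By a kernel of order $J$ we mean a twice continuously differentiable function $k$, supported in $[-1,1]$, with $\int k=1$ and $\int u^jk(u)du=0$ for $1\le j<J$. A suitable polynomial multiple of $(1-u^2)_+^3$ will do. The smoothed parameter of Levy and van der Laan (2018) is
\[
\Psi_{\delta,t}=\int k(u)F(t+\delta u)\,du=\E\,\psi_{\delta,t}(b(W)),\qquad \psi_{\delta,t}(x)=\int_{(x-t)/\delta}^\infty k(u)\,du,
\]
and its efficient influence curve is
\[
D^\star_{\delta,t}(O)=\psi_{\delta,t}'(b(W))\frac{2A-1}{g(A\mid W)}\{Y-\bar Q(A,W)\}+\psi_{\delta,t}(b(W))-\Psi_{\delta,t}.
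\]
We will expand $\psi_{\delta,t}(b)$ to second order around an initial estimate. The third order term involves the cubed error of that estimate, so the $L^3$ norm takes over the role of the supremum norm.

\section{Derivation of the Initial Estimate}\label{sec:initial}

We work with vectors in $\mathbb R^n$ indexed by the subjects. Products of vectors are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $1_E$ is the indicator vector of a set of subjects.

We say that $z$ \emph{passes} a family $\cU$ of vectors \emph{at level} $B$ if $|\langle u,z\rangle|\le B\ell\|u\|$ for all $u\in\cU$. Two standard facts will be used, usually conditionally. Suppose the coordinates of $z$ are independent, centered and bounded by $B$.
\begin{enumerate}
\item[(H)] By Hoeffding's inequality, $P(|\langle u,z\rangle|>B\ell\|u\|)\le2e^{-\ell^2/2}$. So w.o.p.\ $z$ passes any fixed family of polynomial size at level $B$.
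\item[(HW)] By the Hanson--Wright inequality (Rudelson and Vershynin, 2013), a fixed matrix $G$ with zero diagonal satisfies $P(|z^\top Gz|>xB^2\|G\|_F)\le2e^{-cx}$ for $x\ge1$. Here $\|\cdot\|_F$ is the Frobenius norm.
\end{enumerate}

\subsection{Ridge Smoothers for an Arbitrary Design}

Let $\cH$ be the set of vectors $(\I(u\le W_i))_{i\le n}$ for $u\in[0,1]^d$. It has at most $(n+1)^d$ members. Let $\cB$ be the set of combinations $\sum_{h\in\cH}\alpha_hh$ with $\sum|\alpha_h|\le1$. By \eqref{rep}, the vector $q_a=(\bar Q(a,W_i))_{i\le n}$ lies in $M\cB$.

We use the dyadic decomposition familiar from discrepancy theory (see Matou\v sek et al., 2020). For each coordinate of $W$, list the subjects in decreasing order, breaking ties arbitrarily. For each $j=0,\dots,\lfloor\log_2n\rfloor$, cut the list into consecutive blocks of length $2^j$, the last possibly shorter. Choose one level and one block at that level for each coordinate, and intersect the $d$ blocks. Let $X$ be the matrix with one column, the indicator of the intersection, for each choice that gives a nonempty set.

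Put $L=(1+\lfloor\log_2n\rfloor)^d$. Each row of $X$ has exactly $L$ ones, so there are at most $nL$ columns. An initial segment of a list is a disjoint union of at most one block from each level. Hence every $h\in\cH$ is a sum of at most $L$ distinct columns of $X$.

For $\omega\in[0,1]^n$ and $N>0$, put $X_\omega=\diag(\omega)X$ and define the ridge smoother
\[
S(\omega,N)=X_\omega X_\omega^\top(X_\omega X_\omega^\top+N\,\Id)^{-1}.
\]

\begin{lem}\label{ridge}
The symmetric matrix $S=S(\omega,N)$ satisfies $0\preceq S\preceq\Id$, and its rows and columns vanish outside the support of $\omega$. For every column $S_i$ and every $h\in\cH$,
\[
\|S_i\|^2\le S_{ii}\le L/N,\qquad \|(\Id-S)(\omega h)\|^2\le NL.
\]
\end{lem}
\begin{proof}
The first statements follow from the definition. Since $S^2\preceq S\preceq X_\omega X_\omega^\top/N$, comparing diagonals gives the first bound. For the second, write $h=Xv$ with $\|v\|^2\le L$, and note that
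\[
X_\omega^\top(\Id-S)^2X_\omega\preceq X_\omega^\top(\Id-S)X_\omega=NX_\omega^\top(X_\omega X_\omega^\top+N\,\Id)^{-1}X_\omega\preceq N\,\Id.\qedhere
\]
\end{proof}

\subsection{Controlling the Cubed Error}

Independently of the data and of each other, assign the subjects to a training sample with probability $1/\ell$. Let $T_a$ be the training subjects with $A_i=a$. The other subjects form the validation sample $V$, whose size $n_V$ is at least $(1-2/\ell)n$ w.o.p. The training share vanishes, so splitting costs nothing in first order variance.

Let $\cU_a$ consist of the columns of $S$ and the vectors $(\Id-S)(1_{T_a}h)$, where $h\in\cH$, $S=S(1_{T_a},N)$ and $N=1,\dots,n$. All these vectors are supported in $T_a$. The initial estimate is any
\begin{equation}\label{pilot}
\hat q_a\in M\cB\cap[0,1]^n\quad\text{such that $Y-\hat q_a$ passes $\cU_a$ at level }1.
\end{equation}
If there is none, set $\hat q_a=0$. Here and below, choices are made by a fixed measurable rule. Write
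\[
b_i=b(W_i),\qquad\hat b=\hat q_1-\hat q_0,\qquad e_a=q_a-\hat q_a,\qquad e=e_1-e_0=b-\hat b.
\]
Thus $e_a\in2M\cB$ and $e\in4M\cB$.

\begin{lem}\label{cube}
W.o.p.\ $\sum_{i=1}^n|e_{a,i}|^3\le\Lambda$ for $a=0,1$. On that event, every set $E$ of subjects satisfies
\begin{equation}\label{holder}
\sum_{i\in E}|e_{a,i}|\le\Lambda|E|^{2/3},\qquad\sum_{i\in E}e_{a,i}^2\le\Lambda|E|^{1/3}.
\end{equation}
\end{lem}

The exponent 3 is the classical critical one for bounded variation on the line (Nemirovski, 2000). We need the bound at the validation points of an arbitrary design, so we give a direct proof.

\begin{proof}
a) \emph{The training points.} Condition on the covariates, the treatments and the split. By (H), $q_a$ satisfies \eqref{pilot} w.o.p. In that case $z=1_{T_a}e_a$ passes $\cU_a$ at level 2. For $S=S(1_{T_a},N)$, Lemma \ref{ridge} and $e_a\in2M\cB$ give $\|Sz\|_\infty\le2\ell\sqrt{L/N}$ and
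\[
\|(\Id-S)z\|^2\le\langle(\Id-S)z,z\rangle\le2M\max_{h\in\cH}|\langle(\Id-S)(1_{T_a}h),z\rangle|\le4M\ell\sqrt{NL}.
\]
Given $x\in(0,1]$, take $N=\lceil16\ell^2L/x^2\rceil$. If $N\le n$, then $\|Sz\|_\infty\le x/2$. So $|z_i|>x$ forces the $i$th coordinate of $(\Id-S)z$ to exceed $x/2$ in size, and
\begin{equation}\label{weak}
\#\{i\in T_a:|e_{a,i}|>x\}\le16M\ell\sqrt{NL}/x^2\le\Lambda x^{-3}.
\end{equation}
If $N>n$, then $n\le\Lambda x^{-3}$ and the final bound is trivial.

b) \emph{All points.} Fix a power of two $x\in[1/n,1]$. Any $f\in2M\cB$ equals $X\theta$ with $\|\theta\|_1\le2ML$. Round each coordinate of $\theta$ toward zero to a multiple of $x/L$. This gives a vector $\tilde f$ with $\|f-\tilde f\|_\infty\le x$. There are at most $(2nL+1)^{2ML^2/x}\le e^{\Lambda/x}$ possible vectors $\tilde f$, and the list depends only on the covariates.

Given the covariates, subjects enter $T_a$ independently, each with probability at least $\kappa/\ell$. For a fixed set $E$, Chernoff's bound shows that $|E\cap T_a|<\kappa|E|/(2\ell)$ has probability at most $e^{-\kappa|E|/(8\ell)}$. Take a union bound over those sets $E=\{i:|\tilde f_i|>2x\}$ that have more than $\Lambda/x$ members, with $\Lambda$ large enough. It follows that w.o.p.\ all sets of this form satisfy
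\[
|E|\le(2\ell/\kappa)|E\cap T_a|+\Lambda/x.
\]
For $f=e_a$, the set $E$ contains $\{|e_a|>3x\}$ and is contained in $\{|e_a|>x\}$. By \eqref{weak}, $\#\{i\le n:|e_{a,i}|>3x\}\le\Lambda x^{-3}$. So each of the $O(\ell)$ ranges $3x<|e_{a,i}|\le6x$ contributes at most $\Lambda$ to the sum of cubes. Errors below $6/n$ contribute $O(n^{-2})$. Finally, \eqref{holder} is H\"older's inequality.
\end{proof}

\section{The Second Order Estimator}

We estimate $\E\psi(b(W))$ for any three times differentiable $\psi$ with $|\psi^{(j)}|\le B_j$ for $j=1,2,3$, where $B_j>0$. Define
\[
m=\max\big(1,\#\{i\in V:\psi''(\hat b_i)\ne0\}\big),\qquad
\omega_\pm=1_V\sqrt{\psi''(\hat b)_\pm/B_2},\qquad S_\pm=S(\omega_\pm,\sqrt m),
\]
where $x_+$ and $x_-$ are the positive and negative parts. On $V$ we then have $\psi''(\hat b)=B_2(\omega_+^2-\omega_-^2)$.

\subsection{The Weights}

The model does not allow us to estimate $g$ at any rate. We instead look for weights that pass the same linear tests as the true inverse probability weights.

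For a matrix $G$ with $n$ columns, let $E$ index its nonzero columns, and put $S'=S(1_E,|E|^{2/3})$. Let $\cU(G)$ consist of all products $vf$, where $v$ is a row of $G$, and $f$ is either a column of $S'$ or a vector $(\Id-S')(1_Eh)$ with $h\in\cH$. If $G=0$, the family is empty. Let $\cU$ be the union of the following families, over both signs:
\begin{enumerate}
\item $\cU(G)$, where $G$ is the single row $1_V\psi'(\hat b)$;
\item $\cU(G)$, where $G=S_\pm^{1/2}\diag(\omega_\pm)$;
\item the products $\omega_\pm h'\,\{(\Id-S_\pm)(\omega_\pm h)\}$, for $h,h'\in\cH$.
\end{enumerate}
We call $\gamma\in[1,1/\kappa]^V$ \emph{balanced} if both vectors
\[
\zeta_a=1_V\{\gamma\,\I(A=a)-1\},\qquad a=0,1,
\]
pass $\cU$ at level $1/\kappa$.

Let $\hat g$ be any guess of $g$ computed from the training sample, with values in $[\kappa,1-\kappa]$. The constant $1/2$ is allowed. Put $\tilde\gamma_i=1/\hat g(A_i\mid W_i)$. We use a balanced $\gamma$ that minimizes
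\begin{equation}\label{proj}
\sum_{i\in V}\psi'(\hat b_i)^2(\gamma_i-\tilde\gamma_i)^2,
\end{equation}
or $\gamma=\tilde\gamma$ if no balanced vector exists. The weighted residuals are $Z_i=\gamma_i(2A_i-1)(Y_i-\hat q_{A_i,i})$ for $i\in V$, and $Z_i=0$ otherwise.

\subsection{The Quadratic Correction}

For $(\omega,S)=(\omega_\pm,S_\pm)$, we estimate $\|\omega e\|^2$ by
\begin{equation}\label{quad}
U_\pm=\sum_{i\ne j}S_{ij}\,\omega_iZ_i\,\omega_jZ_j+\max_{f\in4M\cB}\big\langle(\Id-S)(\omega f),\,2\omega Z-\omega f\big\rangle.
\end{equation}
The first term measures the part of the error that the smoother retains. The second measures the narrow spikes that the smoother removes, which bounded variation keeps sparse. The estimator is
\begin{equation}\label{est}
\hat\Psi(\psi)=\frac1{n_V}\Big[\sum_{i\in V}\{\psi(\hat b_i)+\psi'(\hat b_i)Z_i\}+\frac{B_2}2(U_+-U_-)\Big],
\end{equation}
and is zero if $V$ is empty. Apart from matrix algebra, it requires two linear programs and three convex quadratic programs, each of size $n^{O(d)}$.

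\section{The Remainder Term for the Second Order Estimator}

Let $\cF_0$ be generated by the split, all covariates and the training data. Let $\cF_1$ be generated by $\cF_0$ and the validation treatments. The initial estimate and the family $\cU$ are $\cF_0$-measurable, and $\gamma$ is $\cF_1$-measurable.

Consider the true weights $\gamma_i^0=1/g(A_i\mid W_i)$. Given $\cF_0$, they produce vectors $\zeta_a$ with independent, centered coordinates bounded by $1/\kappa$. By (H), $\gamma^0$ is balanced w.o.p., and then so is $\gamma$. On $V$ we can write
\begin{equation}\label{decomp}
Z=e+r+\varepsilon,\qquad r=\zeta_1e_1-\zeta_0e_0,\qquad\varepsilon_i=\gamma_i(2A_i-1)\{Y_i-\bar Q(A_i,W_i)\}.
\end{equation}
Set $\varepsilon_i=0$ outside $V$. Given $\cF_1$, the $\varepsilon_i$ are independent, centered and bounded by $1/\kappa$. The vector $r$ is the confounding that the weights leave behind, and the next lemma controls it.

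\begin{lem}\label{balance}
Suppose $G$ has at most $s$ nonzero columns, each of norm at most $\rho$. If $\zeta$ passes $\cU(G)$ at level $1/\kappa$ and \eqref{holder} holds, then $\|G(\zeta e_a)\|\le\Lambda\rho s^{1/3}$.
\end{lem}
\begin{proof}
We may assume $s=|E|\ge1$. For each vector $f$ used to define $\cU(G)$, summing over the rows $v$ of $G$ gives
\[
\|G(\zeta f)\|^2=\sum_v\langle vf,\zeta\rangle^2\le(\ell/\kappa)^2\sum_if_i^2\sum_vv_i^2\le(\ell\rho/\kappa)^2\|f\|^2.
\]
Write $e_a=\sum_h\alpha_hh$ with $\sum|\alpha_h|\le2M$. Then
\[
1_Ee_a=\sum_{j\in E}e_{a,j}S'_j+\sum_h\alpha_h(\Id-S')(1_Eh).
\]
The triangle inequality and Lemma \ref{ridge}, with $N=s^{2/3}$, now give
\[
\|G(\zeta e_a)\|\le\frac{\ell\rho\sqrt L}\kappa\Big(s^{-1/3}\sum_{j\in E}|e_{a,j}|+2Ms^{1/3}\Big)\le\Lambda\rho s^{1/3}.\qedhere
\]
\end{proof}

\begin{lem}\label{quadlem}
W.o.p.\ $\big|U_\pm-\|\omega_\pm e\|^2\big|\le\Lambda m^{1/4}$.
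\end{lem}
\begin{proof}
Drop the signs and put $x=\omega e$. The support of $\omega$ has at most $m$ points and $\zeta_0,\zeta_1$ are bounded. So \eqref{holder} gives
\begin{equation}\label{small}
\|x\|+\|\omega r\|\le\Lambda m^{1/6}.
\end{equation}

a) \emph{The maximum in \eqref{quad} estimates $x^\top(\Id-S)x$.} By \eqref{decomp}, the quantity being maximized is
\[
x^\top(\Id-S)x-(\omega f-x)^\top(\Id-S)(\omega f-x)+2\langle(\Id-S)(\omega f),\omega r+\omega\varepsilon\rangle.
\]
The subtracted term is nonnegative and vanishes at the admissible point $f=e$. The maximum therefore differs from $x^\top(\Id-S)x$ by at most
\[
8M\max_{h\in\cH}|\langle(\Id-S)(\omega h),\omega r+\omega\varepsilon\rangle|.
\]
By Lemma \ref{ridge}, $\|(\Id-S)(\omega h)\|\le\sqrt L\,m^{1/4}$. The part involving $\varepsilon$ is thus at most $\Lambda m^{1/4}$ w.o.p., by (H) given $\cF_1$. For the part involving $r$, expand each $e_a$ over $h'\in\cH$, with absolute coefficients summing to at most $2M$. The third family in $\cU$ then gives the same bound.

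b) \emph{The double sum estimates $x^\top Sx$.} Let $S^\circ$ be $S$ with its diagonal set to zero, and put $y=x+\omega r$. The double sum is
\[
y^\top S^\circ y+2y^\top S^\circ(\omega\varepsilon)+(\omega\varepsilon)^\top S^\circ(\omega\varepsilon).
\]
The operator norm of $S^\circ$ is at most 1, and $\|S^\circ\|_F^2\le\operatorname{tr}S\le L\sqrt m$. Condition on $\cF_1$. W.o.p.\ the second term is at most $\Lambda m^{1/6}$ in size, by (H) and \eqref{small}, and the third is at most $\Lambda m^{1/4}$, by (HW).

For the first term, $|y^\top S^\circ y-y^\top Sy|\le Lm^{-1/2}\|y\|^2\le\Lambda$. The $i$th column of $S^{1/2}\diag(\omega)$ has squared norm $\omega_i^2S_{ii}\le Lm^{-1/2}$. So Lemma \ref{balance} and the second family in $\cU$ give $\|S^{1/2}(\omega r)\|\le\Lambda m^{-1/4+1/3}=\Lambda m^{1/12}$. Hence
\[
|y^\top Sy-x^\top Sx|\le2\|x\|\,\|S^{1/2}(\omega r)\|+\|S^{1/2}(\omega r)\|^2\le\Lambda m^{1/4}.
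\]
Adding a) and b) completes the proof.
\end{proof}

\begin{thm}\label{remainder}
Define the remainder $R$ by
\begin{equation}\label{expansion}
\hat\Psi(\psi)=\frac1{n_V}\sum_{i\in V}\{\psi(b_i)+\psi'(\hat b_i)\varepsilon_i\}+R.
\end{equation}
For every $P\in\cM$ and every $\psi$ as above, w.o.p.
\[
|R|\le\frac\Lambda n\big(B_1n^{1/3}+B_2m^{1/4}+B_3\big).
\]
Neither $\Lambda$ nor the bound on the failure probability depends on $\psi$ or $\hat g$.
\end{thm}
\begin{proof}
By Taylor's theorem and Lemma \ref{cube}, $\sum_{i\in V}\psi(b_i)$ is within $\Lambda B_3$ of
\[
\sum_{i\in V}\{\psi(\hat b_i)+\psi'(\hat b_i)e_i\}+\frac{B_2}2\big(\|\omega_+e\|^2-\|\omega_-e\|^2\big).
\]
Compare this with \eqref{est}, using \eqref{decomp} and Lemma \ref{quadlem}. We obtain
\[
n_V|R|\le|\langle1_V\psi'(\hat b),r\rangle|+\Lambda B_2m^{1/4}+\Lambda B_3.
\]
By Lemma \ref{balance} and the first family in $\cU$, the inner product is at most $\Lambda B_1n^{1/3}$.
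\end{proof}

\section{Vanishing Bandwidths and Inference for the CDF}\label{sec:vanish}

Write $\hat\Psi_{\delta,t}=\hat\Psi(\psi_{\delta,t})$ for $0<\delta\le1$. Here we may take $B_j=C\delta^{-j}$, and
\[
m\le m_{\delta,t}:=\max\big(1,\#\{i\in V:|\hat b_i-t|\le\delta\}\big).
\]

\subsection{Orders of the Bias and the Stochastic Error}

If $P\in\cM_\beta$ and the kernel has order $J\ge\beta$, then $\int k(u)p(t+\delta u)du=p(t)=F(t)$. So \eqref{smooth} gives
\begin{equation}\label{bias}
|\Psi_{\delta,t}-F(t)|\le C\delta^\beta.
\end{equation}

\begin{lem}\label{orders}
For $P\in\cM$ and any real $t$, w.o.p.
\begin{equation}\label{dev}
|\hat\Psi_{\delta,t}-\Psi_{\delta,t}|\le\Lambda\Big(\frac{\sqrt{m_{\delta,t}}}{n\delta}+\frac1{\sqrt n}+\frac1{n\delta^3}\Big),
\end{equation}
with constants that do not depend on $t$ or $\delta$. For $P\in\cM_\beta$, w.o.p.
\begin{equation}\label{count}
m_{\delta,t}\le Cn\delta^{\min(\beta,1)}+\Lambda\delta^{-3}.
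\end{equation}
If also $\beta\ge1$ and $\delta\ge n^{-1/5}$, then w.o.p.
\begin{equation}\label{negl}
m_{\delta,t}\le Cn\delta\qquad\text{and}\qquad\sqrt{n\delta}\,|R|\le\Lambda(n\delta^5)^{-1/6}.
\end{equation}
\end{lem}
\begin{proof}
In \eqref{expansion}, apply (H) to the $\varepsilon_i$ given $\cF_1$, and to the variables $\psi_{\delta,t}(b_i)-\Psi_{\delta,t}$ given the split. This produces the first two terms of \eqref{dev}. Theorem \ref{remainder} gives
\begin{equation}\label{Rdelta}
|R|\le\Lambda\Big(\frac1{n^{2/3}\delta}+\frac{m_{\delta,t}^{1/4}}{n\delta^2}+\frac1{n\delta^3}\Big).
\end{equation}
The first term here is $(n^{-1/2})^{2/3}(n\delta^3)^{-1/3}$. The second is the geometric mean of the first and last terms of \eqref{dev}. This proves \eqref{dev}.

If $|\hat b_i-t|\le\delta$, then $|b_i-t|\le2\delta$ or $|e_i|>\delta$. The number of subjects of the first kind is binomial, with mean at most $Cn\delta^{\min(\beta,1)}$. W.o.p.\ it is at most twice that plus $C\ell^2$. By Lemma \ref{cube}, there are at most $\Lambda\delta^{-3}$ subjects of the second kind. This proves \eqref{count}.

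If $\beta\ge1$ and $\delta\ge n^{-1/5}$, then $n\delta^4\ge n^{1/5}$, so the first term of \eqref{count} dominates. Multiplying \eqref{Rdelta} by $\sqrt{n\delta}$ gives $\Lambda\{(n\delta^3)^{-1/6}+(n\delta^5)^{-1/4}+(n\delta^5)^{-1/2}\}$, which proves \eqref{negl}.
\end{proof}

\begin{proof}[\normalfont PROOF of the upper bounds in Theorem \ref{main}]
Take $J\ge\beta$ and $\delta=r_n^{1/\beta}$, and truncate $\hat\Psi_{\delta,t}$ to $[0,1]$. The exceptional events then add $o(1/n)$ to the risk, and the smoothing bias is at most $Cr_n$.

If $\beta\le2$, then $1/n=\delta^{\beta+3}$. By \eqref{dev} and \eqref{count}, the stochastic error is w.o.p.\ at most
\[
\Lambda\big(\delta^{(\min(\beta,1)+\beta+1)/2}+\delta^{(\beta+3)/2}+\delta^\beta\big)\le\Lambda r_n.
\]
If $\beta>2$, then $n\delta^5$ is a positive power of $n$, so \eqref{negl} gives $|R|\le(n\delta)^{-1/2}=r_n$ w.o.p. The event $\{m_{\delta,t}\le Cn\delta,\ n_V\ge n/2\}$ belongs to $\cF_1$. On it, the average of the $\psi_{\delta,t}'(\hat b_i)\varepsilon_i$ has conditional second moment at most $C/(n\delta)$. Given the split, the average of the $\psi_{\delta,t}(b_i)$ has mean $\Psi_{\delta,t}$ and variance at most $C/n_V$. The risk is therefore at most $Cr_n$.
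\end{proof}

\subsection{Conditions for Asymptotic Normality and Efficiency}

Define the standard error $\hat\sigma$ by $\hat\sigma^2=n_V^{-2}\sum_{i\in V}\psi_{\delta,t}'(\hat b_i)^2Z_i^2$. In the next theorem $P$ may change with $n$, so the conclusions are uniform over distributions that meet the stated conditions.

\begin{thm}\label{normal}
There is a constant $c_1=c_1(d)$ with the following property. Let $\delta\to0$ with $\delta\ge n^{-1/5}\ell^{c_1}$. Suppose $P\in\cM_1$ and $\operatorname{Var}(Y\mid A,W)\ge c_0>0$.
\begin{enumerate}
\item If $\E k^2((b(W)-t)/\delta)\ge c_0\delta$, then $\hat\sigma$ has exact order $(n\delta)^{-1/2}$ in probability, and
\[
(\hat\Psi_{\delta,t}-\Psi_{\delta,t})/\hat\sigma\Longrightarrow N(0,1).
\]
\item If $P\in\cM_\beta$ with $2<\beta\le J$, $F'(t)\ge c_0$ and $\delta=o(n^{-1/(2\beta+1)})$, then
\[
P\big(|\hat\Psi_{\delta,t}-F(t)|\le z_{1-\alpha/2}\,\hat\sigma\big)\to1-\alpha,
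\]
where $z_{1-\alpha/2}$ is the standard normal quantile.
\item If $\delta^{-1}\int\I(|b(w)-t|\le\delta)\{\hat g(1\mid w)-g(1\mid w)\}^2dP_W(w)\to0$ in probability, then
\[
\hat\Psi_{\delta,t}-\Psi_{\delta,t}=\frac1n\sum_{i=1}^nD^\star_{\delta,t}(O_i)+o_P\big((n\delta)^{-1/2}\big).
\]
\end{enumerate}
\end{thm}

Bandwidths as in part 2 exist for every $\beta>2$, and the length of the interval can exceed the minimax rate by a factor that grows as slowly as we like. Parts 1 and 2 hold for any $\hat g$. Part 3 requires only consistency near the level $t$, with no rate.

\begin{proof}
For $i\in V$, put $k_i=k((b_i-t)/\delta)$ and $\hat k_i=k((\hat b_i-t)/\delta)$. All sums below are over $V$. Choose $c_1$ so that the bound on $\sqrt{n\delta}\,|R|$ in \eqref{negl} tends to zero. Since $\delta\to0$, \eqref{expansion} becomes
\begin{equation}\label{lin}
\hat\Psi_{\delta,t}-\Psi_{\delta,t}=-\frac1{n_V\delta}\sum\hat k_i\varepsilon_i+o_P\big((n\delta)^{-1/2}\big).
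\end{equation}
W.o.p.\ at most $Cn\delta$ subjects have $k_i\ne0$ or $\hat k_i\ne0$. Since $k$ is Lipschitz, \eqref{holder} gives
\begin{equation}\label{kk}
\sum(\hat k_i-k_i)^2\le\Lambda\delta^{-2}(n\delta)^{1/3}=o(n\delta),\qquad
\sum\hat k_i^2(Z_i-\varepsilon_i)^2\le\Lambda(n\delta)^{1/3}=o(n\delta).
\end{equation}

1. By Chebyshev's inequality, $\sum k_i^2$ lies between $cn\delta$ and $Cn\delta$ with probability tending to one. By \eqref{kk}, so does $\sum\hat k_i^2$. Because $1\le\gamma_i\le1/\kappa$, so does $v^2=\sum\hat k_i^2\operatorname{Var}(\varepsilon_i\mid\cF_1)$. Given $\cF_1$, the summands in \eqref{lin} are independent, centered and bounded. The Berry--Esseen theorem therefore gives $v^{-1}\sum\hat k_i\varepsilon_i\Rightarrow N(0,1)$. Also, $\sum\hat k_i^2\varepsilon_i^2$ has conditional mean $v^2$ and conditional variance at most $C\sum\hat k_i^2$. Together with \eqref{kk}, this gives $n_V\delta\hat\sigma/v\to1$ in probability.

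2. The coefficients of $p$ in \eqref{smooth} are uniformly bounded, since $|p|\le1+H$ on $[t-1,t+1]$. Integration by parts gives
\[
\E k^2\big((b(W)-t)/\delta\big)=-\int(k^2)'(u)F(t+\delta u)\,du=\delta F'(t)\int k^2+O(\delta^2).
\]
So part 1 applies, possibly with a smaller $c_0$. By \eqref{bias}, the smoothing bias is $o((n\delta)^{-1/2})$.

3. W.o.p.\ $\gamma^0$ is a competitor in \eqref{proj}. The triangle inequality then gives
\begin{equation}\label{close}
\sum\hat k_i^2(\gamma_i-\gamma_i^0)^2\le4\sum\hat k_i^2(\tilde\gamma_i-\gamma_i^0)^2.
\end{equation}
The right side is $o_P(n\delta)$. To see this, replace $\hat k_i$ by $k_i$ using \eqref{kk}, and apply Markov's inequality given the split and the training sample. Hence $\sum(\hat k_i\gamma_i-k_i\gamma_i^0)^2=o_P(n\delta)$. Taking the variance given $\cF_1$ shows that replacing $\hat k_i\gamma_i$ by $k_i\gamma_i^0$ in \eqref{expansion} costs $o_P((n\delta)^{-1/2})$. After subtracting $\Psi_{\delta,t}$, what remains is $R$ plus the average of $D^\star_{\delta,t}$ over $V$. Given the split, that average differs from the full sample average by a centered variable with variance $(n_V^{-1}-n^{-1})\operatorname{Var}D^\star_{\delta,t}=o_P(1/(n\delta))$.
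\end{proof}

\subsection{The Gain from the Optimal Treatment Rule}

The same expansion applies to $\Gamma(t)=\int_{-\infty}^tF=\E(t-b(W))_+$. The number $\Gamma(0)$ is the gain from following the optimal rule instead of treating everyone. When the blip has a bounded density, the margin conditions of Luedtke and van der Laan (2016) ask for an error of $o_P(n^{-3/8})$ in $L^2$ or $o_P(n^{-1/4})$ in supremum norm. The HAL guarantee supplies neither.

\begin{cor}
Let $P\in\cM_\beta$ with $\beta>1$. There is an estimator of $\Gamma(t)$ with error $O_P(n^{-1/2})$. If $\hat g$ is consistent in $L^2(P_W)$, it is asymptotically linear with the efficient influence curve (Munch and Gerds, 2026, Theorem 2),
\[
(t-b(W))_+-\Gamma(t)-\I(b(W)\le t)\frac{2A-1}{g(A\mid W)}\{Y-\bar Q(A,W)\}.
\]
\end{cor}
\begin{proof}
After enlarging $H$, we may assume $\beta\le2$. Take $J\ge3$, $\delta=n^{-1/(\beta+3)}$ and $\psi(x)=\int k(u)(t+\delta u-x)_+du$. Then $\psi'=-\psi_{\delta,t}$, so $B_j=C\delta^{1-j}$. Integrating \eqref{smooth} shows that $|\E\psi(b(W))-\Gamma(t)|\le C\delta^{\beta+1}=o(n^{-1/2})$. By \eqref{count}, $m\le Cn\delta$ w.o.p. Theorem \ref{remainder} then gives
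\[
|R|\le\Lambda\{n^{-2/3}+(n\delta)^{-3/4}+\delta^{\beta+1}\}=o(n^{-1/2}).
\]
The summands in \eqref{expansion} are bounded, which proves the first claim.

For the second, note that $|\psi(x)-(t-x)_+|\le C\delta$. Also, $\psi'(\hat b_i)=-\I(b_i\le t)$ unless $|b_i-t|\le2\delta$ or $|e_i|>\delta$, and there are $o_P(n)$ such subjects. The variance argument based on \eqref{close} now applies, with $\psi'(\hat b_i)$ in place of $\hat k_i$ and $n$ in place of $n\delta$.
\end{proof}

\section{Choosing the Bandwidth from the Data}

The bound \eqref{dev} is observable, so we can use the intersection rule of Goldenshluger and Nemirovski (1997), a form of the method of Lepski (1990). Let $c_2=c_2(d)$ exceed the power of $\ell$ in \eqref{dev}, and put
\[
w_{\delta,t}=\ell^{c_2}\Big(\frac{\sqrt{m_{\delta,t}}}{n\delta}+\frac1{\sqrt n}+\frac1{n\delta^3}\Big).
\]
Let $\delta$ range over the powers of two in $[1/n,1]$, with one initial estimate for all of them. Starting from the smallest bandwidth, intersect the intervals $\hat\Psi_{\delta,t}\pm2w_{\delta,t}$ for as long as the intersection is nonempty. Let $\tilde F(t)$ be the midpoint of the last nonempty intersection.

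For a simultaneous band we use the monotonicity of $F$, in the manner of D\"umbgen (2003). Take a nonnegative kernel, let $x$ range over the multiples of $1/n$ in $[-3,3]$, and put
\[
\underline F(y)=\max_{(x,\delta):\,x+\delta\le y}(\hat\Psi_{\delta,x}-w_{\delta,x}),\qquad
\overline F(y)=\min_{(x,\delta):\,x-\delta\ge y}(\hat\Psi_{\delta,x}+w_{\delta,x}).
\]
Neither procedure uses $\beta$ or $H$. Neither requires the bias to be monotone in $\delta$, which is the premise of the selector proposed by Levy and van der Laan (2018).

\begin{thm}
\begin{enumerate}
\item With a kernel of order $J$, for every $\beta\le J$ and $P\in\cM_\beta$, w.o.p.\ $|\tilde F(t)-F(t)|\le\Lambda r_n$.
\item For every $P\in\cM$, w.o.p.\ $\underline F\le F\le\overline F$ on all of $[-1,1]$. If $P\in\cM_\beta$ with $\beta\le1$, then w.o.p.\ $\overline F(t)-\underline F(t)\le\Lambda r_n$.
\end{enumerate}
\end{thm}
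\begin{proof}
By \eqref{dev}, w.o.p.\ $|\hat\Psi_{\delta,x}-\Psi_{\delta,x}|\le w_{\delta,x}$ for all bandwidths and points in use. Let $\delta_\beta$ be a grid bandwidth within a factor two of $r_n^{1/\beta}$. By \eqref{count} and the calculations in the proof of the upper bounds, $w_{\delta_\beta,t}\le\Lambda r_n$ w.o.p.

1. Let $\delta_*\le\delta_\beta$ be the largest grid bandwidth such that $|\Psi_{\delta,t}-F(t)|\le w_{\delta,t}$ for all grid $\delta\le\delta_*$. It exists because $w_{\delta,t}\ge n^2/8$ at the smallest bandwidth. All intervals up to $\delta_*$ contain $F(t)$, so $|\tilde F(t)-F(t)|\le4w_{\delta_*,t}$. If $\delta_*=\delta_\beta$, we are done. Otherwise, since $m_{\delta,t}$ is nondecreasing in $\delta$,
\[
w_{\delta_*,t}\le8w_{2\delta_*,t}<8|\Psi_{2\delta_*,t}-F(t)|\le C\delta_\beta^\beta\le Cr_n.
\]

2. A nonnegative kernel gives $F(x-\delta)\le\Psi_{\delta,x}\le F(x+\delta)$, which proves coverage. For the width, take $\delta=\delta_\beta$ and grid points $x$ in $[t-2\delta,t-\delta]$ and in $[t+\delta,t+2\delta]$. At both points, $|\Psi_{\delta,x}-F(t)|\le H(3\delta)^\beta$. The proof of \eqref{count} also applies to $m_{\delta,x}$, with $4\delta$ in place of $2\delta$. Hence $w_{\delta,x}\le\Lambda r_n$.
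\end{proof}

\section{Lower Bounds}\label{sec:lower}

Let $\eta=(1-|t|)/4$. Take $W$ uniform, $g=1/2$ and $Y$ binary, with
\[
\bar Q(0,w)=\frac{1-t}2,\qquad\bar Q(1,w)=\frac{1+t}2+u(w_1).
\]
Here $u$ is right continuous, $|u|\le\eta$, and the total variation of $u$ is at most 1. Then $b=t+u$, $\bar Q(1,w)\in[\eta,1-\eta]$ and $P\in\cM$. Fix an infinitely differentiable distribution function $\Phi$ whose density is positive on $(-1,1)$ and zero elsewhere. The estimators in this section may be randomized.

\subsection{The Term $1/(n\delta^3)$ Cannot Be Removed}

Bounded variation permits about $1/\delta$ strata whose effects lie a distance of order $\delta$ above or below $t$. If each has about $1/\delta^2$ subjects, we cannot tell on which side it lies. Together these strata make up a share $1/(n\delta^3)$ of the population. The proof shows that pooling the strata does not remove this uncertainty.

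\begin{thm}\label{lower}
Let $\beta>0$, $H\ge H_0(\beta,t)$ and $1/n\le\delta\le n^{-1/5}$. Let $\theta$ be either $F(t)$ or $\Psi_{\delta,t}$. Every estimator $\hat\theta$ satisfies
\[
\sup_{P\in\cM_\beta}P\Big(|\hat\theta-\theta|\ge\frac c{\ell^4}\min\Big\{\delta^\beta,\frac1{n\delta^3}\Big\}\Big)\ge\frac12-o(1).
\]
\end{thm}
\begin{proof}
Let $\nu$ be an odd integer in $[\ell,\ell+2]$, and put
\[
a=2\nu\delta,\qquad K=\Big\lfloor\frac1{16a}\Big\rfloor,\qquad\tau=\min\Big\{\delta^\beta,\frac\eta{64na^3}\Big\}.
\]
For large $n$ we have $a+\delta\le\eta$ and $1/(32a)\le K\le n$.

a) \emph{The submodel.} Cut $[0,\tau)$ into $K$ equal cells, each closed on the left. Given $\xi_1,\dots,\xi_K\in[-1,1]$, define
\[
u(x)=\begin{cases}a\xi_j+\delta\,\Phi^{-1}(Kx/\tau-j+1),&x\text{ in cell }j,\\[2pt]
\eta\,\Phi^{-1}\big((x-\tau)/(1-\tau)\big),&x\in[\tau,1],\end{cases}
\]
where $\Phi^{-1}$ maps $[0,1]$ onto $[-1,1]$. The total variation of $u$ is at most $K(2a+4\delta)+3\eta\le4aK+3/4\le1$. The CDF of the blip is exactly
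\begin{equation}\label{Fxi}
F(t+x)=(1-\tau)\Phi(x/\eta)+\frac\tau K\sum_{j=1}^K\Phi\Big(\frac{x-a\xi_j}\delta\Big).
\end{equation}
All derivatives of $\Phi$ are bounded and $\tau\le\delta^\beta$. So \eqref{smooth} holds with a constant depending only on $\beta$ and $t$, for every choice of the $\xi_j$. In fact $F$ is H\"older of order $\beta$ on the whole line.

b) \emph{The two priors.} Let $\xi=\cos(2\pi U/\nu)$, with $U$ uniform on $\{1,\dots,\nu\}$. Under the first prior the $\xi_j$ are independent copies of $\xi$, and under the second they are independent copies of $-\xi$. For odd $s<\nu$, the function $\cos^sx$ is a combination of $\cos(jx)$ with $1\le j\le s$, so $\E\xi^s=0$. Thus $\xi$ and $-\xi$ have the same moments of all orders below $\nu$. Because $\nu$ is odd, we also have
\[
|\xi|\ge\sin\frac\pi{2\nu}\ge\frac1\nu,\qquad|P(\xi<0)-P(\xi>0)|\ge\frac1\nu.
\]
Since $|a\xi_j|\ge2\delta$, the $j$th summand in \eqref{Fxi} equals $\I(\xi_j<0)$ for all $|x|\le\delta$. For either choice of $\theta$, therefore,
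\[
\theta=\theta_0+\frac\tau K\#\{j:\xi_j<0\},
\]
where $\theta_0$ does not depend on the $\xi_j$. The two prior means of $\theta$ differ by at least $\tau/\nu$. By Chebyshev's inequality, $\theta$ is within $\tau/(4\nu)$ of its prior mean, except with probability at most $4\nu^2/K\to0$.

c) \emph{The data cannot distinguish the priors.} Condition on all $(W_i,A_i)$, whose law is the same under both. Outcomes from different cells are then independent, and only the treated subjects in the cells are affected by the prior. Suppose cell $j$ has $n_j$ treated subjects. Let $p_i\in[\eta,1-\eta]$ be their success probabilities when $\xi_j=0$. Relative to that reference law, their likelihood is
\[
\prod_i(1+a\xi_jy_i),\qquad y_i=\frac{Y_i-p_i}{p_i(1-p_i)}.
\]
Under the reference law the $y_i$ are independent and centered, with variance at most $2/\eta$. Products of the $y_i$ over distinct subsets are therefore orthogonal. Expand the likelihood and average it over each prior. In the difference, all terms of degree less than $\nu$ cancel. By the Cauchy--Schwarz inequality, the squared total variation distance for the cell is at most
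\[
\sum_{s\ge\nu}\binom{n_j}s\Big(\frac{2a^2}\eta\Big)^s.
\]
Now $\E\binom{n_j}s\le(n\tau/K)^s/s!$, and $2a^2n\tau/(\eta K)\le64na^3\tau/\eta\le1$. The display thus has expectation at most $2/\nu!$. Summing over cells and using Jensen's inequality, the total variation distance between the two marginal laws of the data is at most $K(2/\nu!)^{1/2}$. This tends to zero, because $\nu!$ grows faster than any power of $n$.

d) \emph{Reduction to testing.} Choose the prior whose mean is closer to $\hat\theta$. By c), the two error probabilities of this test sum to at least $1-o(1)$. By b), each is at most $\sup_PP(|\hat\theta-\theta|\ge\tau/(4\nu))+o(1)$. The theorem follows from the definition of $\tau$.
\end{proof}

This identifies $n^{-1/5}$ as the critical bandwidth. On $\cM_1$ the efficient influence curve has variance $O(1/\delta)$, and Lemma \ref{orders} and the expansion \eqref{lin} deliver the corresponding error $O_P((n\delta)^{-1/2})$ once $\delta\ge n^{-1/5}\ell^{c_1}$. Below the threshold, no estimator can do so.

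\begin{cor}
Let $H\ge H_0(1,t)$ and $n^{-1/4}\le\delta\le n^{-1/5}\ell^{-2}$. No estimator of $\Psi_{\delta,t}$ has error $O_P((n\delta)^{-1/2})$ uniformly over $\cM_1$.
\end{cor}
\begin{proof}
Here $1/(n\delta^3)\le\delta$. The bound of Theorem \ref{lower}, multiplied by $\sqrt{n\delta}$, equals $c\ell^{-4}(n\delta^5)^{-1/2}\ge c\ell$.
\end{proof}

\subsection{The Minimax Rate for the CDF}

\begin{proof}[\normalfont PROOF of the lower bounds in Theorem \ref{main}]
For $\beta\le2$, apply Theorem \ref{lower} with $\theta=F(t)$ and $\delta=n^{-1/(\beta+3)}$.

For $\beta>2$, put $\delta=n^{-1/(2\beta+1)}$. For a constant $\lambda\in(0,1]$, consider
\[
F^{(0)}(t+x)=\Phi(x/\eta),\qquad F^{(1)}(t+x)=\Phi(x/\eta)+\lambda\delta^\beta\Phi'(x/\delta).
\]
For large $n$ both are distribution functions satisfying \eqref{smooth}. They agree outside $[t-\delta,t+\delta]$, and their densities are bounded away from zero on that interval. Let $t+u^{(0)}$ and $t+u^{(1)}$ be their quantile functions. Each $u^{(j)}$ is continuous and increasing with values in $[-\eta,\eta]$, so it defines a member of $\cM_\beta$ with blip CDF $F^{(j)}$.

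The two functions $u^{(j)}$ differ by at most $C\lambda\delta^\beta$, and only on an interval of length at most $C\delta$. The Kullback--Leibler divergence between the laws of the samples is therefore at most $C\lambda^2n\delta^{2\beta+1}=C\lambda^2$. For small $\lambda$, Pinsker's inequality bounds their total variation distance by $1/2$. The two values of $F(t)$ differ by $\lambda\Phi'(0)r_n$. So, under one of the two laws, any estimator errs by at least half that amount with probability at least $1/4$.
\end{proof}

\section{Conclusion}

Bounded sectional variation and positivity are enough for rate optimal estimation of the treatment effect CDF. No supremum norm rate, covariate density or model for the treatment mechanism is needed. The price of not knowing the blip is an error of order $1/(n\delta^3)$, up to logarithms. That term sets the critical bandwidth at $n^{-1/5}$ and places the elbow of the minimax rate at $\beta=2$. Above the elbow, Wald intervals cover the CDF itself.

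The results are asymptotic and have some limits. The dimension does not affect any exponent of $n$, but it does enter the logarithmic factors, and these are not matched when $\beta\le2$. The thresholds and the convex programs were chosen to make the proofs simple, and we have not studied their finite sample behavior. The Wald interval also needs a known lower bound on $\beta$, whereas the bandwidth selector and the band do not. The next steps are to find the exact logarithmic factor below the elbow and to build a practical targeted version of the estimator with the same remainder.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aistleitner, C. and Dick, J. (2015). Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. \emph{Acta Arithmetica} 167.

Athey, S., Imbens, G. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80.

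Bibaut, A. and van der Laan, M. (2017). Data-adaptive smoothing for optimal-rate estimation of possibly non-regular parameters. arXiv:1706.07408.

Bibaut, A. and van der Laan, M. (2019). Fast rates for empirical risk minimization over c\`adl\`ag functions with bounded sectional variation norm. arXiv:1907.09244.

Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50.

Cai, T. and Low, M. (2005). Nonquadratic estimators of a quadratic functional. \emph{Ann. Statist.} 33.

Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.

Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35.

Chen, X. and Gao, W. Y. (2026). Thin sets are not equally thin: minimax learning of submanifold integrals. Cowles Foundation Discussion Paper 2450R1.

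Chernozhukov, V., Fern\'andez-Val, I. and Luo, Y. (2018). The sorted effects method: discovering heterogeneous effects beyond their averages. \emph{Econometrica} 86.

D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli} 9.

Fang, B., Guntuboyina, A. and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy--Krause variation. \emph{Ann. Statist.} 49.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.} 6.

Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49.

Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.

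Levy, J. and van der Laan, M. (2018). Kernel smoothing of the treatment effect CDF. arXiv:1811.06514.

Luedtke, A. and van der Laan, M. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44.

Matou\v sek, J., Nikolov, A. and Talwar, K. (2020). Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.}

Munch, A. and Gerds, T. (2026). Nonparametric inference for sublevel-set probabilities of conditional average treatment effect functions. arXiv:2605.15373.

Nemirovski, A. (2000). Topics in non-parametric statistics. \emph{Lecture Notes in Mathematics} 1738. Springer.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18.

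van der Laan, M. (2017). A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. \emph{Int. J. Biostat.} 13.

Zubizarreta, J. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \emph{J. Amer. Statist. Assoc.} 110.

\endgroup
\end{document}
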